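# Worst-case analysis of the Trimmed Leader algorithm: optimal absolute loss bounds for linear prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over $l$ trials with $n$ inputs, the absolute loss of the Exponentiated Update algorithm exceeds that of the best comparison vector by at most $\sqrt{2l\ln n}$. This paper determines the optimal excess when the comparison vector has loss at most $L\le l$. The number of inputs is replaced by $\nu=n/l+(1+\sqrt n\,L/l)^2$. The optimal excess has order $\min\{l,\sqrt{l\ln\nu}\}$ for all parameter values, and it equals $(1+o(1))\sqrt{2l\ln\nu}$ when $\nu\to\infty$ and $\ln\nu=o(l)$. For drifting comparison vectors and sequences of unlimited length, the optimal excess is determined up to a universal constant for every norm and every bounded set of examples. The upper bounds come from one algorithm, which predicts a trimmed mean of the predictions of a randomly perturbed leader.

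*Keywords:* Learning algorithms; Absolute loss bounds; Minimax regret; Drifting targets; Mistake bounds

## 1. Introduction

The *regret* of an online algorithm is its total loss minus that of a comparison vector. Bylander [5] proved two regret bounds for linear prediction with absolute loss and interval outcomes. With unit bounds on the relevant norms, the Perceptron algorithm has regret at most $\sqrt l$, and the Exponentiated Update (EU) algorithm has regret at most $\sqrt{2l\ln n}$. Both bounds grow with the number of trials $l$, even when the comparison vector makes no error. Bylander left drifting comparison vectors for further research.

This paper finds the optimal regret against comparison vectors of loss at most $L$. For the EU comparison class, put

$$\nu=\frac nl+\Bigl(1+\frac{\sqrt n\,L}{l}\Bigr)^2. \tag{1}$$

The optimal regret is $\Theta(\min\{l,\sqrt{l\ln\nu}\})$ for all $n\ge2$, $l\ge1$ and $0\le L\le l$. It is $(1+o(1))\sqrt{2l\ln\nu}$ when $\nu\to\infty$ and $\ln\nu=o(l)$ (Theorems 3 and 6). In particular, it never exceeds $O(\sqrt n+n^{1/4}\sqrt L)$.

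The dependence on $l$ can be removed for every other norm as well, even if the comparison vector moves a total distance $P$. The optimal regret is then $\Theta(\kappa^*P+\sqrt{\kappa^*PL})$ with universal constants (Theorems 2 and 5). Here $\kappa^*$ measures how insensitive a distribution on the dual unit ball can be to shifts along the examples.

Bounds similar to Bylander's were obtained by Long [15] and Cesa-Bianchi [6]. Without a restriction on $L$, their leading terms cannot be improved in general [1,7]. Bernstein [3] studied bounds independent of $l$ for noise-free point outcomes, and Shen, Panigrahi and Roy [21] give $O(\sqrt{n\ln n})$ for that case on the simplex. Theorem 6 shows that the true order is $\sqrt n$, even for interval outcomes. For the square loss, Gerchinovitz and Yu [8] found a comparable reduction of the $\ln n$ factor.

The closest earlier work is that of Sakaue [19], which followed $O(\sqrt n)$ bounds for online inverse optimization [11,18]. For nonnegative convex Lipschitz losses, it gives regret $O(W+\sqrt{WL})$, where $W$ is the Lipschitz constant times a width of the domain. This settles the order for a fixed vector in the Euclidean ball, and that case is not claimed here. For the EU class, a bound of this form using the Euclidean Lipschitz constant and the Gaussian width, or any larger width, has $W=\Omega(\sqrt{n\ln n})$. The present results give the exact order for that class, its joint dependence on $l$ and $L$ with the leading constant, and the exact order under drift for every norm.

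Several ingredients are borrowed. Perturbed leaders are analyzed in [12], and their stability is related to small-loss bounds in [2]. Averaging the perturbed minimizers of a work function is Sellke's functional Steiner point [20]. Quantities like $\kappa^*$ occur in work on random partitions [16] and vector balancing [10]. The lower bounds draw on the link between small-ball probabilities and entropy [13] and on random polytopes [9]. The steps added here are the trimming argument, a perturbed entropy of small range, and a greedy construction showing that $\kappa^*$ is necessary.

## 2. Preliminaries

In trial $t$ of a sequence $S$, the algorithm receives an example $x_t\in\mathbb R^n$, predicts a real number $\hat y_t$, and receives a nonempty outcome interval $I_t$. Its loss is the distance from $\hat y_t$ to $I_t$. The loss of a weight vector is the convex function $\ell_t(w)=\operatorname{dist}(w\cdot x_t,I_t)$. Total losses are written $\text{Abs-Loss}(\cdot,S)$.

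A *comparison path* $u=(u_1,\dots,u_l)$ has loss $\sum_t\ell_t(u_t)$. Its *length* in a given norm is $\sum_t\|u_t-u_{t-1}\|$, where $u_0=0$. A fixed vector $u$ is a path of length $\|u\|$.

The *EU class* consists of fixed vectors in the probability simplex, with examples in $[-1,1]^n$. If the weights sum to $U_E$ and the inputs are bounded by $X_E$, replace $L$ by $L/(U_EX_E)$ and multiply the regret by $U_EX_E$.

Let $F$ be a random continuous convex function on a compact convex set $K$. For $\theta\in[0,1]$, let $z_x(\theta)$ be the largest value of $x\cdot w$ among the minimizers of $F(w)-\theta\,x\cdot w$. Let $\tau\ge0$ and $0<\varepsilon\le1/2$. Call $F$ *$(\tau,\varepsilon)$-stable for $x$* if its minimizer is almost surely unique and

$$\Pr[z_x(\theta)>a+\tau\theta]\le\Pr[z_x(0)>a]+\varepsilon\theta\qquad(a\in\mathbb R,\ 0\le\theta\le1), \tag{2}$$

and the same holds with $-x$ in place of $x$.

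Let $Q$ be the quantile function of $z_x(0)$. The *trimmed prediction* of $F$ on $x$ is

$$\hat y=\frac1{1-\varepsilon}\int_0^1\omega(p)Q(p)\,dp,\qquad \omega(p)=\min\Bigl\{1,\frac p\varepsilon,\frac{1-p}\varepsilon\Bigr\}. \tag{3}$$

Since $\int_0^1\omega=1-\varepsilon$, this is a weighted mean. The next lemma charges its loss to the increase in the minimum of $F$.

**Lemma 1.** *Let $F$ be $(\tau,\varepsilon)$-stable for $x$, and let $\hat y$ be given by (3). For any interval $I$, with $\ell(w)=\operatorname{dist}(w\cdot x,I)$,*

$$(1-\varepsilon)\operatorname{dist}(\hat y,I)\le E[\min(F+\ell)-\min F]+\tau/2.$$

**Proof.** The right side is nonnegative, so by symmetry assume $\hat y<y=\inf I$. The function

$$m(\theta)=\min_{w\in K}\,[F(w)+\theta(y-x\cdot w)]$$

is concave and Lipschitz, with right derivative $y-z_x(\theta)$. Because $\ell(w)\ge\theta(y-x\cdot w)$ for $\theta\in[0,1]$,

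$$\min(F+\ell)-\min F\ge\max_{0\le\theta\le1}m(\theta)-m(0)=\int_0^1(y-z_x(\theta))_+\,d\theta.$$

By (2), the quantile of $z_x(\theta)-\tau\theta$ at level $p-\varepsilon\theta$ is at most $Q(p)$. Hence

$$E(y-z_x(\theta))_+\ge\int_{\varepsilon\theta}^1(y-Q(p))_+\,dp-\tau\theta.$$

Integration over $\theta$ gives level $p$ the weight $\min\{1,p/\varepsilon\}\ge\omega(p)$. The expected increase is therefore at least

$$\int_0^1\omega(p)(y-Q(p))\,dp-\tau/2=(1-\varepsilon)(y-\hat y)-\tau/2.\qquad\square$$

## 3. Absolute loss bounds

Fig. 1 defines the Trimmed Leader (TL) algorithm. Its prediction depends only on the distribution of $F_t$, so the algorithm is deterministic.

> **Algorithm TL**$(K,F_1,c,\varepsilon)$
>
> **Parameters:** A compact convex set $K$ and a trimming level $\varepsilon\in(0,1/2]$. A convex start function $F_1$ and a convex movement cost $c\ge0$ with $c(0)=0$, both determined by a random vector $G$.
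>
> **Prediction:** On example $x_t$, output the trimmed prediction (3) of $F_t$.
>
> **Update:** On outcome $I_t$, set
> $$F_{t+1}(w)=\min_{v\in K}\,[F_t(v)+\ell_t(v)+c(w-v)].$$

Fig. 1. Trimmed Leader algorithm.

The update satisfies $\min F_{t+1}=\min(F_t+\ell_t)$. If every $F_t$ is $(\tau,\varepsilon)$-stable for $x_t$, then summing Lemma 1 gives

$$(1-\varepsilon)\,\text{Abs-Loss}(\mathrm{TL},S)\le E[\min F_{l+1}-\min F_1]+\tau l/2. \tag{4}$$

### 3.1. Bounds for arbitrary norms

Fix a norm $\|\cdot\|$ with dual unit ball $B$, and a bounded set $\mathcal X$ of examples. Call $\kappa>0$ *admissible* if some random vector $G$ with a density supported in $B$ satisfies

$$\mathrm{TV}(G,G+\theta x)\le\kappa|\theta|\qquad(x\in\mathcal X,\ \theta\in\mathbb R),$$

where TV is the total variation distance between the distributions. Let $\kappa^*$ be the infimum of the admissible values. Multiplying $G$ by an independent random sign preserves the condition, so assume $EG=0$.

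**Theorem 2.** *Let $\kappa$ be admissible, with random vector $G$. Let $P>0$, $0<\varepsilon\le1/2$ and $\eta=\varepsilon/\kappa$. Run TL with $K=\{w:\|w\|\le P\}$ and $F_1(w)=c(w)=(\|w\|-G\cdot w)/\eta$. Then for any sequence $S$ with examples in $\mathcal X$, and any comparison path $u$ of length at most $P$,*

$$(1-\varepsilon)\,\text{Abs-Loss}(\mathrm{TL},S)\le\text{Abs-Loss}(u,S)+\kappa P/\varepsilon.$$

*If $\text{Abs-Loss}(u,S)\le L$ and $\varepsilon=\sqrt{\kappa P}/(\sqrt L+2\sqrt{\kappa P})$, then*

$$\text{Abs-Loss}(\mathrm{TL},S)\le\text{Abs-Loss}(u,S)+2\sqrt{\kappa PL}+4\kappa P.$$

**Proof.** By induction, $F_t(w)=W_t(w)-G\cdot w/\eta$ for the nonrandom convex functions

$$W_1(w)=\|w\|/\eta,\qquad W_{t+1}(w)=\min_{v\in K}\,[W_t(v)+\ell_t(v)+\|w-v\|/\eta].$$

The convex conjugate of $W_t$ is differentiable almost everywhere, so $F_t$ almost surely has a unique minimizer. Subtracting $\pm\theta\,x_t\cdot w$ from $F_t$ amounts to replacing $G$ by $G\pm\eta\theta x_t$. This changes the probability of any event by at most $\kappa\eta\theta=\varepsilon\theta$. Thus $F_t$ is $(0,\varepsilon)$-stable for $x_t$.

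The path $u$ stays in $K$, and $EG=0$, so

$$E\min F_{l+1}\le W_{l+1}(u_l)\le\text{Abs-Loss}(u,S)+P/\eta.$$

Since $\min F_1=0$, the first inequality follows from (4). It bounds the regret by $(\varepsilon L+\kappa P/\varepsilon)/(1-\varepsilon)$. For the stated $\varepsilon$, with $a=\sqrt{\kappa P}$, this is

$$2a\sqrt L+2a^2\,\frac{\sqrt L+2a}{\sqrt L+a}\le2a\sqrt L+4a^2.\qquad\square$$

For the Perceptron setting, take the Euclidean norm, examples of length at most 1, and $G$ uniform on the unit ball. Let $v_n$ be the volume of that ball. A shift by $\theta x$ moves volume at most $|\theta|v_{n-1}$ out of it, so an admissible value is

$$\kappa=v_{n-1}/v_n\le\sqrt{(n+1)/(2\pi)}.$$

For the EU setting, take the one-norm, so that $B=\mathcal X=[-1,1]^n$. Give $G$ the classical density $p(g)=\prod_i\cos^2(\pi g_i/2)$ (see [4]). The coordinates of $\nabla\ln p(G)$ are independent, with mean 0 and variance $\pi^2$. Hence

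$$\mathrm{TV}(G,G+\theta x)\le\frac{|\theta|}2E|x\cdot\nabla\ln p(G)|\le\frac\pi2\sqrt n\,|\theta|.$$

With $P=1$, Theorem 2 bounds the regret for the EU class, on sequences of any length, by

$$\sqrt{2\pi}\;n^{1/4}\sqrt L+2\pi\sqrt n. \tag{5}$$

### 3.2. Bounds for the Exponentiated Update class

On shorter sequences it pays to accept a per-trial term. Let $q$ be a positive integer, and put

$$k=ne^{-q},\qquad b(s)=\frac{ks}{1+ks}.$$

Let $G_1,\dots,G_n$ be independent, with density proportional to $(g(1-g))^{2q}$ on $[0,1]$. On the simplex, define

$$R_G(w)=\sum_{i=1}^n\int_0^{w_i}\Bigl(\ln b(s)+G_i\sqrt{b(s)}\Bigr)\,ds. \tag{6}$$

On weights well below $1/k$, this function acts like the negative entropy that underlies EU. On much larger weights it is nearly linear, which reduces its range from $\ln n$ to about $q$. At most $k$ weights exceed $1/k$, and the noise stabilizes those.

**Theorem 3.** *Let $\eta>0$ satisfy $\varepsilon:=14\eta\sqrt{qk}\le1/2$. Run TL on the simplex with $F_1=R_G/\eta$ and $c=\infty$ away from $0$. Then for any sequence $S$ of $l$ trials with examples in $[-1,1]^n$, and any $u$ in the simplex,*

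$$(1-\varepsilon)\,\text{Abs-Loss}(\mathrm{TL},S)\le\text{Abs-Loss}(u,S)+\frac{q+3}\eta+\frac{\eta l}2.$$

*Suppose $\text{Abs-Loss}(u,S)\le L$, and define $\nu$ by (1). The values $q=\lceil\ln\nu+4\ln(1+\ln\nu)\rceil+19$ and $\eta=\sqrt{2(q+3)/l}$ give*

$$\text{Abs-Loss}(\mathrm{TL},S)\le\text{Abs-Loss}(u,S)+\sqrt{2l\,\bigl(\ln\nu+4\ln(1+\ln\nu)+28\bigr)}.$$

**Proof.** Here $F_t=R_G/\eta+\sum_{i<t}\ell_i$. Lemma A.1 in the appendix shows that $F_t$ is $(\eta,\varepsilon)$-stable for $x_t$.

The integrand in (6) is at most 1, so $R_G(u)\le1$. For a lower bound, drop the noise, apply Jensen's inequality, and use $\ln b(s)\ge\ln(ks)-ks$:

$$R_G(w)\ge n\int_0^{1/n}\ln b(s)\,ds\ge\ln\frac kn-1-\frac k{2n}\ge-q-2.$$

Thus $\min F_{l+1}-\min F_1\le\text{Abs-Loss}(u,S)+(q+3)/\eta$, and (4) gives the first inequality.

For the stated $q$, one has $q+3\le23(1+\ln\nu)$. Since $e^{19}>400\cdot23^4$, it follows that $e^q\ge400\,\nu\,(q+3)^4$. Both $n/l$ and $nL^2/l^2$ are at most $\nu$, so

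$$\varepsilon^2=392\,q(q+3)e^{-q}\,\frac nl\le\frac1{(q+3)^2},\qquad
\Bigl(\frac{\varepsilon L}{\eta l}\Bigr)^2=196\,qe^{-q}\,\frac{nL^2}{l^2}\le\frac1{(q+3)^2}.$$

In particular $\varepsilon\le1/2$. By the first inequality and $q\ge19$, the regret is at most

$$\frac{\varepsilon L+\eta l}{1-\varepsilon}\le\frac{q+4}{q+2}\sqrt{2l(q+3)}\le\sqrt{2l(q+8)}.\qquad\square$$

### 3.3. Discussion

If $l=n^\alpha$ with $0<\alpha<1$ and $L\le\sqrt l$, Theorem 3 multiplies Bylander's bound by $\sqrt{1-\alpha}+o(1)$. If $l=n$ and $L\le\sqrt n$, the logarithm disappears. For longer sequences, (5) removes the dependence on $l$. When $L$ is comparable to $l$, the leading terms agree, and Bylander's bound has no lower-order terms.

The quantiles can be estimated by sampling $G$ and solving one convex program per sample. With $O(\zeta^{-2}\ln(2l/\beta))$ samples per trial, all the empirical distribution functions are within $\zeta$ of the true ones with probability at least $1-\beta$. Moving both slopes of $\omega$ inward by $\zeta$ and renormalizing then gives Lemma 1 with the factor $1-\varepsilon-2\zeta$. The choice $\zeta=\varepsilon/4$ preserves all the orders above and the leading constant in Theorem 3.

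TL is still much slower than the Perceptron and EU algorithms. Unlike them, it uses the endpoints of past outcomes, and its prediction need not be linear in the current example.

## 4. Lower bounds

The *optimal regret* is the infimum, over possibly randomized algorithms, of the worst-case expected regret against comparators of loss at most $L$. Each lower bound below uses a random sequence that does not depend on the algorithm. Short sequences are padded with trials whose outcome is $\mathbb R$.

**Lemma 4.** *Let $x_1,\dots,x_m$ be examples. Let $Y\subset\mathbb R^m$ be a convex body, each point of which is the vector of predictions of some comparator on these examples. If $0<D\le m\operatorname{vol}(Y)^{1/m}/8$ and $l\ge m$, then the optimal regret over $l$ trials is at least*

$$\frac13\sqrt{\min\{D^2l/m,\ D^2+DL\}}.$$

**Proof.** Let $v(y)$ be the volume of the section of $Y$ with first coordinate $y$, a point having zero-dimensional volume 1. By the Brunn–Minkowski inequality, $v$ is log-concave. Let $M=\max v$, let $[y_-,y_+]=\{v\ge M/e\}$, and put $2\gamma_1=y_+-y_-$. The set $\{v\ge Me^{-s}\}$ has length at most $2\gamma_1\max\{1,s\}$, so

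$$\operatorname{vol}(Y)\le2\gamma_1M\int_0^\infty e^{-s}\max\{1,s\}\,ds=2\gamma_1M(1+1/e)\le8\gamma_1v(y_\pm).$$

Repeat the construction in each of the two sections. This produces a binary tree on whose every branch $\prod_i(8\gamma_i)\ge\operatorname{vol}(Y)$, and hence $\sum_i\gamma_i\ge D$. End each branch at the node where the sum reaches $D$, moving its two values closer together so that the sum equals $D$. By convexity, the values on each branch still extend to a point of $Y$.

Let $j$ be the largest odd integer not exceeding $\min\{l/m,1+L/D\}$. It is at least one third of this minimum. At a node of depth $i$, present $x_i$ for $j$ trials, with independent outcomes uniform on $\{y_-\}$ and $\{y_+\}$. Then follow the majority value.

In this block the algorithm has expected loss at least $j\gamma_i$. A comparator that matches the branch has loss $(j-|Z|)\gamma_i$, where $Z$ is a sum of $j$ random signs. Its total loss is always at most $(j-1)D\le L$. Hölder's inequality and $EZ^4\le3j^2$ give $E|Z|\ge\sqrt{j/3}$. The expected regret is therefore at least $D\sqrt{j/3}$. $\square$

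### 4.1. Lower bound for arbitrary norms

Two published results are used. Prékopa's theorem [17] states that marginals of log-concave functions are log-concave. Kuperberg's theorem [14] implies that an origin-symmetric convex body $Y\subset\mathbb R^m$ and its polar satisfy $\operatorname{vol}(Y)\operatorname{vol}(Y^\circ)\ge\pi^m/m!$.

**Theorem 5.** *Fix any norm on $\mathbb R^n$, any bounded example set $\mathcal X$, and any $P>0$ and $L\ge0$. Let $\mathcal R$ be the optimal regret, over sequences of unlimited length, against paths of length at most $P$ and loss at most $L$. Then*

$$\frac{\kappa^*P+\sqrt{\kappa^*PL}}{40000}\le\mathcal R\le4\kappa^*P+2\sqrt{\kappa^*PL}.$$

**Proof.** Theorem 2 gives the upper bound. For the lower bound, assume $\kappa^*>0$ and scale to $P=1$. Put $m=3n$ and $\lambda=2304/\kappa^*$. Let $a_1,\dots,a_m$ be independent with density $e^{-|a|/\lambda}/(2\lambda)$. The examples will be chosen so that the walk $g_t=\sum_{i\le t}a_ix_i$ is unlikely to remain in $B$.

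*Choosing the examples.* Let $f_0$ be the indicator of $B$. Once $x_t$ is chosen, let

$$f_t(g)=\mathbf 1_{2B}(g)\,Ef_{t-1}(g-a_tx_t).$$

Each $f_t$ is bounded, log-concave and positive on the interior of $B$.

Given $f_{t-1}$, let $G$ have density $p=f_{t-1}^2/\|f_{t-1}\|_2^2$. The vector $G/2$ lies in $B$, and $2\kappa^*/3$ is not admissible. So there are $x_t\in\mathcal X$ and $\theta>0$ with

$$\mathrm{TV}(G,G+\theta x_t)>\kappa^*\theta/3.$$

By the triangle inequality, this remains true with $\theta/j$ in place of $\theta$ for every positive integer $j$.

The overlap

$$\psi(a)=\int\min\{p(g),p(g-ax_t)\}\,dg=1-\mathrm{TV}(G,G+ax_t)$$

is even and log-concave, with $\psi(0)=1$. It satisfies $\psi(a)\le e^{-\kappa^*|a|/3}$ for arbitrarily small $a>0$, and hence for all $a$. By the Cauchy–Schwarz inequality,

$$\phi(a):=\int\sqrt{p(g)p(g-ax_t)}\,dg\le\sqrt{2\psi(a)}\le\sqrt2\,e^{-\kappa^*|a|/6}.$$

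Let $a_t'$ be an independent copy of $a_t$. The density of $a_t-a_t'$ is at most $1/(2\lambda)$, so

$$\frac{\|f_t\|_2^2}{\|f_{t-1}\|_2^2}\le E\phi(a_t-a_t')\le\frac{6\sqrt2}{\lambda\kappa^*}\le\frac1{256}.$$

A walk that stays in $B$ stays in $2B$ after translation by any point of $B$. Therefore

$$\operatorname{vol}(B)\Pr[g_1,\dots,g_m\in B]\le\int f_m\le\operatorname{vol}(2B)^{1/2}\|f_m\|_2\le2^{n/2}16^{-m}\operatorname{vol}(B).$$

Since $m=3n$ and $(8/7)^3>\sqrt2$,

$$\Pr[g_1,\dots,g_m\in B]\le14^{-m}. \tag{7}$$

*Finding a large set of predictions.* Present the examples in the order $x_m,\dots,x_1$. The predictions of paths of length at most 1 form the symmetric compact convex set

$$Y=\Bigl\{(u_t\cdot x_t)_{t\le m}:\ u_{m+1}=0,\ \sum_{t=1}^m\|u_t-u_{t+1}\|\le1\Bigr\}.$$

Because $\sum_ta_t\,u_t\cdot x_t=\sum_t(u_t-u_{t+1})\cdot g_t$, the polar $Y^\circ$ is the set of vectors $a$ for which the event in (7) occurs.

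Let $r=1/(\lambda m)$ and $Y'=Y+[-r,r]^m$. A point $a$ of the polar of $Y'$ lies in $Y^\circ$ and has $\|a\|_1\le\lambda m$. The joint density of $a_1,\dots,a_m$ is at least $(2e\lambda)^{-m}$ at such a point. By (7), the polar of $Y'$ has volume at most $(e\lambda/7)^m$. Kuperberg's theorem gives

$$\operatorname{vol}(Y')\ge(7\pi r/e)^m\ge(8r)^m.$$

Adding a segment to a convex set increases its volume by the length of the segment times the volume of the projection along it. Applying this to each coordinate gives

$$\operatorname{vol}(Y')=\sum_{J\subseteq\{1,\dots,m\}}(2r)^{m-|J|}\operatorname{vol}(Y_J),$$

where $Y_J$ is the projection of $Y$ on the coordinates in $J$. Some $J$ therefore has $\operatorname{vol}(Y_J)\ge2^m(2r)^{|J|}$. This $J$ is nonempty, and

$$|J|\operatorname{vol}(Y_J)^{1/|J|}\ge2r|J|\,2^{m/|J|}\ge2rm=2/\lambda.$$

Deleting the trials outside $J$ does not lengthen a path. Lemma 4 now applies to $Y_J$, with $D=1/(4\lambda)=\kappa^*/9216$ and $l$ arbitrarily large. It gives

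$$\mathcal R\ge\tfrac13\sqrt{D^2+DL}\ge(D+\sqrt{DL})/(3\sqrt2),$$

which implies the stated bound. $\square$

### 4.2. Lower bound for the Exponentiated Update class

**Theorem 6.** *Let $n\ge2$, $l\ge1$ and $0\le L\le l$. Let $\mathcal R_E$ be the optimal regret over $l$ trials against vectors of the EU class with loss at most $L$, and define $\nu$ by (1).*

*(a) $\mathcal R_E=\Theta(\min\{l,\sqrt{l\ln\nu}\})$, with universal constants.*

*(b) If $\nu\to\infty$ and $\ln\nu=o(l)$, then $\mathcal R_E=(1+o(1))\sqrt{2l\ln\nu}$.*

**Proof.** Put $h=n+\sqrt n\,L$. Theorem 3 gives the upper bound in (b), and it gives $O(\sqrt{l\ln\nu})$ whenever $\nu\ge2$. If $\nu<2$, then $l\ln\nu\ge l(\nu-1)/2\ge h/2$, while (5) is $O(\sqrt h)$. Always predicting 0 has regret at most $l$. Only the lower bounds remain.

(a) Let $a\ge1$ be an integer with $a\le l$ and $2^a\le n$. Let $d$ be the largest power of two not exceeding $\min\{l/a,n2^{-a}\}$, and let $H$ be a $d\times d$ Hadamard matrix. Index $d2^a$ of the inputs by pairs $(g,\sigma)$ with $1\le g\le d$ and $\sigma\in\{\pm1\}^a$, and set the other inputs to 0. For $i\le d$ and $j\le a$, let example $(i,j)$ have the value $H_{ig}\sigma_j$ at input $(g,\sigma)$.

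Given $C\in[-1,1]^{d\times a}$, assign weight $1/d$ to each $g$. Spread it over $\sigma$ by the product distribution with means $C_{g1},\dots,C_{ga}$. The resulting matrix of predictions is $HC/d$. These matrices fill a convex body of volume $(2/\sqrt d)^{da}$. Lemma 4, with $m=da$ and $D=a\sqrt d/4$, gives

$$\mathcal R_E^2\ge\frac a{144}\min\{l,\ ad+\sqrt d\,L\}\ge\frac a{288}\min\{l,\ 2^{-a}h\}.$$

The last step holds because either $ad>l/2$ or $d>n2^{-a-1}$.

Note that $\nu\le(1+h/l)^2$ and $h/l\le2n$. If $h<4l$, take $a=1$ to get $\mathcal R_E^2=\Omega(h)=\Omega(l\ln\nu)$. Otherwise take $a=\min\{l,\lfloor\log_2(h/(2l))\rfloor\}$ to get $\mathcal R_E^2\ge al/288=\Omega(\min\{l^2,l\ln\nu\})$.

(b) Fix $\delta\in(0,1/2)$, and put

$$r=\max\Bigl\{1,\Bigl\lfloor\frac L{\sqrt l\,\ln\nu}\Bigr\rfloor\Bigr\},\quad
m=\Bigl\lfloor\frac{(1-\delta)l}{r^2}\Bigr\rfloor,\quad
N=\lfloor\nu^{1-\delta}\rfloor,\quad
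j=\Bigl\lceil\frac{2m}{\delta^2}\Bigr\rceil.$$

If $r>1$, then $l/r^2\ge\ln^2\nu$, so $\ln N=o(m)$ in all cases. Also $n/m\ge nr^2/l=\Omega(\nu/\ln^2\nu)$, so eventually $jN+4m\le n$.

Let $\mu$ be the expected maximum of $N$ independent copies of a sum $Z$ of $m$ random signs. The standard moderate deviation estimate states that $\ln\Pr[Z\ge s\sqrt m]\sim-s^2/2$ when $s\to\infty$ and $s=o(\sqrt m)$. Together with the sub-Gaussian bound $\mu\le\sqrt{2m\ln N}$, it gives $\mu\sim\sqrt{2m\ln N}$.

*Choosing the examples.* The examples are the $m$ rows of a matrix. Draw $j$ groups of $N$ independent random sign columns. For $\sigma\in\{\pm1\}^m$, select in each group the first column having the largest inner product with $\sigma$. The selected columns are independent, and by symmetry each has mean $(\mu/m)\sigma$. Their average has expected squared Euclidean distance at most $m/j\le\delta^2/2$ from this mean. By Markov's inequality, the columns can be fixed so that the distance is at most $\delta$ for at least half of all $\sigma$. Call these $\sigma$ *good*.

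Append the columns of $H$ and $-H$, cut to their first $m$ rows, where $H$ is a Hadamard matrix of order $d$ with $m\le d<2m$. Their convex hull contains the Euclidean unit ball, because $\|H^{-1}y\|_1\le\|y\|_2$. Set the remaining columns to 0.

Put $\gamma=\mu/((1+\delta)m)$. For a good $\sigma$, give total weight $1/(1+\delta)$ to the selected columns, and use the remaining weight on the Hadamard columns to cancel the error. This yields a vector in the simplex whose predictions are exactly $\gamma\sigma$.

*Choosing the outcomes.* Present the examples in order, with outcomes $\{\gamma\xi_t\}$ for independent random signs $\xi_t$. Repeat example $i$ until its signs sum to $\pm r$, and write that sum as $r\sigma_i$. The total duration $T$ has mean $mr^2\le(1-\delta)l$. By symmetry, $\sigma$ is uniform and independent of $T$. So the event $\mathcal E$ that $T\le l$ and $\sigma$ is good has probability at least $\delta/2$.

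On $\mathcal E$, the comparison vector constructed above has loss $\gamma(T-rm)$. This is 0 if $r=1$. Otherwise it is at most

$$\gamma l=O(r\sqrt{l\ln\nu})=O(L/\sqrt{\ln\nu}),$$

which is eventually below $L$.

Let $c_t$ be the algorithm's prediction clipped to $[-\gamma,\gamma]$. Its loss in trial $t$ is at least $\gamma-\xi_tc_t$. On $\mathcal E$, its regret is thus at least $\gamma rm-M$, where $M=\sum_{t\le\min\{T,l\}}\xi_tc_t$. This is a martingale sum with $EM^2\le\gamma^2l$, so

$$E[M\mid\mathcal E]\le\gamma\sqrt{2l/\delta}=o(\gamma rm).$$

Drawing the sequence conditionally on $\mathcal E$ therefore gives

$$\mathcal R_E\ge(1-o(1))\gamma rm=(1-o(1))\frac{1-\delta}{1+\delta}\sqrt{2l\ln\nu}.$$

Letting $\delta\to0$ completes the proof. $\square$

## 5. Mistake bounds

Suppose a vector in the simplex classifies every example in a sequence from $[-1,1]^n$ correctly with margin $\delta$. Bylander [5] bounds the mistakes of EU by $2\delta^{-2}\ln n$. His reduction, applied to Theorem 3, replaces $n$ in the leading term by $\nu_0=1+n\delta^2$.

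**Corollary 7.** *On any such sequence, a classification version of TL makes at most*

$$M=2\delta^{-2}\bigl(\ln\nu_0+4\ln(1+\ln\nu_0)+28\bigr)$$

*mistakes.*

**Proof.** Tune Theorem 3 for $L=0$ and $l=\lfloor M\rfloor+1$, so that $\nu=1+n/l\le\nu_0$. Classify by the sign of the prediction. Update only on mistakes, using the outcome $[\delta,\infty)$ or $(-\infty,-\delta]$. A total of $l$ mistakes would have absolute loss at least $\delta l$, whereas Theorem 3 bounds that loss by $\delta\sqrt{lM}<\delta l$. $\square$

## 6. Conclusion

For the Exponentiated Update class, the optimal absolute loss bound is governed by $\nu$ in place of $n$. This holds up to a universal constant for all parameter values, and with the exact leading constant when $\nu\to\infty$ and $\ln\nu=o(l)$. For drifting comparison vectors, the single quantity $\kappa^*$ determines the order of the optimal bound for every norm and bounded example set.

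The tuned bounds assume that $L$, and either $l$ or $P$, are known. The lower bound of Theorem 5 uses drift, and it is not shown here that $\kappa^*$ is also optimal for fixed vectors in every norm. It also remains open whether the bound of Theorem 3 can be attained at a cost per trial close to that of EU.

## Appendix A. Stability of the perturbed entropy

**Lemma A.1.** *Let $R_G$ be given by (6), let $\Lambda$ be a convex function on $\mathbb R^n$, and let $x\in[-1,1]^n$. Then $F=R_G/\eta+\Lambda$ has a unique minimizer on the simplex and satisfies (2) with $\tau=\eta$ and $\varepsilon=14\eta\sqrt{qk}$.*

**Proof.** Since $R_G$ is strictly convex, $R_G(w)+\eta\Lambda(w)-\eta\theta\,x\cdot w$ has a unique minimizer $w=w(\theta,G)$. Put $z=x\cdot w$. It suffices to show, for smooth $\Lambda$ and every smooth nondecreasing $\varphi:\mathbb R\to[0,1]$, that

$$\frac d{d\theta}E\varphi(z-\eta\theta)\le14\eta\sqrt{qk}. \tag{A.1}$$

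Indeed, a general $\Lambda$ is a uniform limit on the simplex of smooth convex functions. The unique minimizers converge, so the integrated form of (A.1) passes to the limit. Letting $\varphi$ tend to the indicator of $(a,\infty)$ then gives (2).

*Derivatives of the minimizer.* Because $\ln b(s)\to-\infty$ as $s\to0$, every $w_i$ is positive. Write $b_i=b(w_i)$ and $b_i'=b'(w_i)$. Then

$$0<b_i<1,\qquad\sum_ib_i\le k,\qquad\frac{b_i}{b_i'}=\frac{w_i}{1-b_i}.$$

The Hessian $A$ of the objective satisfies $A\succeq\operatorname{diag}(b_i'/b_i)$. Let

$$M=A^{-1}-\frac{A^{-1}\mathbf 1\mathbf 1^{\top}A^{-1}}{\mathbf 1^{\top}A^{-1}\mathbf 1},\qquad\text{so that}\qquad0\preceq M\preceq\operatorname{diag}(b_i/b_i').$$

By the implicit function theorem, $w$ is smooth in $(\theta,G)$ up to the boundary of the cube $[0,1]^n$. With $\partial_j=\partial/\partial G_j$,

$$\partial w/\partial\theta=\eta Mx,\qquad\partial_jw_i=-M_{ij}\sqrt{b_j}.$$

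Split $x=x'+x''$, where $x_i''=b_ix_i$, and put $v_i=x_i\sqrt{b_i}$. Then

$$x'^{\top}Mx'\le\sum_i(1-b_i)w_i\le1,\qquad x''^{\top}Mx=-v\cdot\nabla_Gz.$$

It follows that

$$\frac1\eta\frac{\partial z}{\partial\theta}=x^{\top}Mx\le x'^{\top}Mx'+2x''^{\top}Mx\le1-2\,v\cdot\nabla_Gz. \tag{A.2}$$

*Integration by parts.* Write the density of $G_i$ as $e^{-V}$, and let

$$\Delta=\sum_i\bigl(V'(G_i)v_i-\partial_iv_i\bigr).$$

The density and its derivative vanish at 0 and 1, so no boundary terms arise below. For smooth $f$, one has $E[v\cdot\nabla_Gf]=E[f\Delta]$. Taking $f=\varphi(z-\eta\theta)-1/2$ and using (A.2) gives

$$\frac d{d\theta}E\varphi(z-\eta\theta)\le-2\eta E[f\Delta]\le\eta\sqrt{E\Delta^2}.$$

Two more integrations by parts give the usual divergence identity

$$E\Delta^2=E[v\cdot\nabla_G\Delta]=E\sum_iV''(G_i)v_i^2+E\sum_{i,j}\partial_jv_i\,\partial_iv_j. \tag{A.3}$$

For the second sum, let $C=\operatorname{diag}(\sqrt{b_i'})$. Then $0\preceq CMC\preceq\operatorname{diag}(b_i)$, and therefore

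$$\sum_{i,j}\partial_jv_i\,\partial_iv_j=\frac14\sum_{i,j}x_ix_jb_i'b_j'M_{ij}^2\le\frac14\operatorname{tr}\bigl((CMC)^2\bigr)\le\frac14\sum_ib_i^2\le\frac k4.$$

For the first sum, $V''(g)=2q\,(g^{-2}+(1-g)^{-2})$. The beta integral gives

$$EG_i^{-2q}=\binom{4q+1}{2q}\le16^q,$$

so $(EV''(G_i)^q)^{1/q}\le64q$. Since $v_i^2\le b_i\le1$ and $\sum_ib_i\le k$, Hölder's inequality yields

$$E\sum_iV''(G_i)v_i^2\le k^{1-1/q}\,n^{1/q}\cdot64q=64e\,qk.$$

Thus (A.3) is at most $175qk<14^2qk$, which proves (A.1). $\square$
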